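\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Lc}{\mathbf L}
\newcommand{\Lsub}{\Lc_{sub}}
\newcommand{\Lcon}{\Lc_{con}}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Fb}{\mathbf F}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Mb}{\mathbf M}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\sv}{\mathbf s}
\newcommand{\uv}{\mathbf u}
\newcommand{\xv}{\mathbf x}
\newcommand{\ev}{\mathbf e}
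\newcommand{\est}{\tilde\lambda}

\begin{document}

\title{Sharp Diffusion Rate Bounds and Optimal Connecting Nodes in a Network of Networks at Any Coupling Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diffusion in a Network of Networks made of connected, undirected, weighted subgraphs, where the links between subgraphs are scaled by a parameter $\epsilon$. For one connecting node per subgraph, Yi et al.\ expanded the diffusion rate to second order in $\epsilon$ and showed that information centrality maximizes the expansion. In the same model, we give results that hold for every $\epsilon>0$. From the size, the spectral gap, and $m$ spectral moments of each subgraph, together with the connecting links, we estimate the rate within the factor $\cos^2(\pi/(2m+2))$, and with error $O(\epsilon^{m+2})$ as $\epsilon\to0$. No estimate based on these data has a better uniform factor. The bounds extend to arbitrary connecting links if the rate is truncated at the smallest subgraph gap. With one connecting node per subgraph, we also show that exactly optimal connecting nodes can be found in polynomial time. The worst-case ratio of information centrality to the optimum is exactly $1/2$. A shifted centrality achieves $(\sqrt5-1)/2$, which is the best ratio for any deterministic rule that examines each subgraph separately.
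\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} networked systems are assembled from parts that already exist. Teams of vehicles, regional power grids, and clusters of sensors each have their own internal links, and they are joined through a few gateways. The time that such a \emph{Network of Networks} (NoN) needs to reach agreement is set by the spectral gap of its Laplacian, also called the diffusion rate. A designer would like to predict this rate from a short description of each part, or \emph{subgraph}, and to place the gateways so that the rate is large.

Yi, Das, Patterson, Bamieh, and Zhang~\cite{Yi} addressed both tasks when each subgraph has one connecting node and the connecting links are scaled by a small parameter $\epsilon$. Their main theorem expands the gap to second order in $\epsilon$. The expansion is maximized by the nodes of largest information centrality~\cite{SZ}. It comes without a remainder bound, and their experiments show that its range of validity depends on the topology. For large $\epsilon$ the expansion is negative.

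We replace the expansion by a family of estimates that are valid for all $\epsilon$. The estimate of order $m$ uses the size and the gap of each subgraph, and the entries of the first $m$ powers of its Laplacian pseudoinverse at the connecting nodes. Its error is $O(\epsilon^{m+2})$, with an explicit constant. With one connecting node per subgraph, the true gap always lies between $\cos^2(\pi/(2m+2))$ times the estimate and the estimate itself, and we prove that this factor is optimal for every $m$. The estimates also apply to arbitrary connecting links and to all the slow eigenvalues, after truncation at the smallest subgraph gap.

We then solve the problem of choosing one connecting node per subgraph. Although there are exponentially many choices, a list of polynomially many, computed from the subgraphs alone, contains an optimum for every connecting graph and every $\epsilon$. Information centrality always attains half of the optimal rate, and no larger fraction can be guaranteed for it. A shifted version attains the fraction $(\sqrt5-1)/2$. No deterministic rule that selects a node from its own subgraph alone does better.

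\subsubsection*{Related work}
The first-order term of the gap was found in~\cite{Das} and the second-order term in~\cite{Yi}. The closest non-asymptotic result that we know is due to Grimaldi, Gabrielli, and Villegas~\cite{GGV}. They treat identical subgraphs with identical connecting nodes, where the eigenproblem separates into scalar equations, and they bound the gap on both sides using the first moment. Corollary~\ref{one.cor} contains their bound and extends it to unequal subgraphs. Bounds of this first-moment type go back to Aldous and Brown~\cite{AB}, for a Markov chain with an absorbing set; see~\cite{BHT} for a refinement. Koke~\cite{Koke} proves resolvent convergence to an aggregated Laplacian as the weights inside clusters grow. Dusson, Sigal, and Stamm~\cite{DSS} obtain explicit eigenvalue bounds for sufficiently small perturbations from the Feshbach--Schur map.

Several of our tools are classical. The reduction in Section~\ref{background.sec} is a Feshbach--Schur reduction. Describing a component by one or two inverse moments is the residual flexibility method of structural mechanics~\cite{MacNeal,Rubin}. One-sided polynomial bounds on a resolvent underlie Gauss-type quadrature~\cite{GM}, and Chebyshev polynomials have been used to build spectra with matching moments~\cite{KV}. Our contribution here is the bound that is uniform over couplings and topologies, with its exact constant at each order.

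As for node selection, information centrality identifies the best single leader in noisy consensus~\cite{FL}, and bridge nodes that optimize coherence are studied in~\cite{MP}. The best single leader for the convergence rate is discussed in~\cite{Pirani}. Abdi and Ghorbani~\cite{AG} compare pendant subgraphs through a scalar function at the root, in their work on regular graphs of minimum algebraic connectivity. Lemma~\ref{select.lem} is a comparison of the same kind. We are not aware of an earlier exact polynomial-time algorithm, or of sharp approximation ratios, for the selection problem of~\cite{Yi}.

\subsubsection*{Outline}
Section~\ref{model.sec} defines the model, and Section~\ref{background.sec} recalls the reduction that we use. Section~\ref{analysis.sec} proves the estimates and their optimality. Section~\ref{select.sec} treats the choice of connecting nodes. Section~\ref{num.sec} gives a small numerical example, and Section~\ref{conc.sec} concludes.

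\section{System Model}\label{model.sec}

\subsection{Diffusion in a Network of Networks}
Let $\G_1,\dots,\G_D$, $D\ge2$, be disjoint, connected, undirected graphs with positive edge weights. Subgraph $\G_k$ has node set $\V_k$, size $N_k\ge2$, and Laplacian $\Lc_k$. Let $N=\sum_kN_k$, and let $\Lsub$ be block diagonal with blocks $\Lc_k$. The subgraphs are joined by positively weighted \emph{connecting edges}, with $N\times N$ Laplacian $\Lcon$, so that the whole graph is connected. The endpoints of these edges are the \emph{connecting nodes}. We write $\widehat\Xb$ for the principal submatrix of $\Xb$ on the connecting nodes.

For $\epsilon>0$, the dynamics are
\[
\dot\xv=-\Lc\xv,\qquad \Lc=\Lsub+\epsilon\Lcon .
\]
Eigenvalues $\lambda_i(\cdot)$ are listed in increasing order, and $\preceq$ is the Loewner order. The \emph{spectral gap} is $\alpha(\Lc)=\lambda_2(\Lc)$. We put
\[
\mu_k=\lambda_2(\Lc_k),\qquad \mu=\min_k\mu_k,
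\]
and we study the truncated eigenvalues
\[
\Lambda_i=\min\{\lambda_i(\Lc),\mu\},\qquad i=2,\dots,D.
\]
The following assumption is made throughout~\cite{Yi}. We use it only where stated.

\begin{assumption}\label{one.assum}
Each subgraph $\G_k$ contains exactly one connecting node $s_k$.
\end{assumption}

Under Assumption~\ref{one.assum} we have $\alpha(\Lc)\le\mu$, so that $\Lambda_2=\alpha(\Lc)$. To see this, choose $k$ with $\mu_k=\mu$ and a unit eigenvector $\mathbf p$ of $\Lc_k$ for $\mu$. Extend it to a vector $\xv$ with the value $\mathbf p(s_k)$ outside $\V_k$. Then $\xv^T\Lc\xv=\mu$, while $\|\xv-c\mathbf 1\|\ge1$ for every $c$.

Let $\Kb=\Lsub^\dagger$, so that $0\preceq\mu\Kb\preceq\Ib$. Let $\Ub$ be the $N\times D$ matrix whose $k$th column is the indicator of $\V_k$ divided by $\sqrt{N_k}$. The matrix $\Mb=\Ub^T\Lcon\Ub$ has rank $D-1$. Under Assumption~\ref{one.assum}, it is the generalized Laplacian of~\cite{Yi}.

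\begin{definition}
For $m\ge1$, the \emph{data of order $m$} of an NoN consist of $\epsilon$, the numbers $N_k$ and $\mu_k$, the subgraph to which each connecting node belongs, and the matrices $\widehat\Lc_{con}$ and $\widehat{\Kb^j}$, $j=1,\dots,m$.
\end{definition}

Under Assumption~\ref{one.assum}, $\widehat{\Kb^j}$ is diagonal. Each subgraph is then described by $N_k$, $\mu_k$, and the $m$ \emph{moments} $(\Lc_k^\dagger)^j(s_k,s_k)$.

\subsection{Connection to Stochastic Consensus}
In the consensus model of~\cite{Yi}, each connecting edge is used with probability $p$ and gain $\beta$ at each step. The expected update matrix is $\Ib-\Lc$ with $\epsilon=p\beta$, and its second largest eigenvalue is $1-\alpha(\Lc)$. Our results on the gap therefore carry over to the expected system. We do not study the mean square rate.

\section{Background on Schur Reduction}\label{background.sec}

Let $\Cb=(\epsilon\Lcon)^{1/2}$. Its rows and columns vanish outside the connecting nodes. For $\Xb\succeq0$, define
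\[
\Phi(\Xb)=\Ub^T\Cb(\Ib+\Cb\Xb\Cb)^{-1}\Cb\Ub
\]
and $\phi_i(\Xb)=\lambda_i(\Phi(\Xb))$. The $D\times D$ matrix $\Phi(\Xb)$ depends on $\Xb$ only through $\widehat\Xb$. Since inversion reverses the Loewner order, for $r\ge1$ we have
\begin{equation}\label{compare.eq}
\Ib+\Cb\Xb\Cb\preceq r(\Ib+\Cb\Yb\Cb)
\ \Rightarrow\ \phi_i(\Xb)\ge\frac{\phi_i(\Yb)}{r}.
\end{equation}
The hypothesis holds whenever $\Xb\preceq r\Yb$. In particular, $\phi_i$ is nonincreasing, and $\phi_i(\Xb)\le\phi_i(0)=\epsilon\lambda_i(\Mb)$.

For $0\le\lambda<\mu$, let
\[
\Hb(\lambda)=\Kb(\Ib-\lambda\Kb)^{-1}.
\]
This matrix is block diagonal, positive semidefinite, and nondecreasing in $\lambda$.

\begin{lemma}\label{schur.lem}
For $0<\lambda<\mu$ and $2\le i\le D$, the numbers $\lambda_i(\Lc)-\lambda$ and $\phi_i(\Hb(\lambda))-\lambda$ are both positive, both zero, or both negative.
\end{lemma}
\begin{IEEEproof}
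Complete $\Ub$ to an orthogonal matrix $[\Ub\ \Wb]$. The matrix $\Ab=\Wb^T(\Lsub-\lambda\Ib)\Wb$ is positive definite, and $\Hb(\lambda)=\Wb\Ab^{-1}\Wb^T$. In this basis, $\Lc-\lambda\Ib$ is
\[
\begin{bmatrix}
\Ub^T\Cb^2\Ub-\lambda\Ib&\Ub^T\Cb^2\Wb\\
\Wb^T\Cb^2\Ub&\Ab+\Wb^T\Cb^2\Wb
\end{bmatrix}.
\]
The lower right block is positive definite. By the Woodbury identity, its Schur complement is $\Phi(\Hb(\lambda))-\lambda\Ib$. By Sylvester's law of inertia, this complement has as many negative eigenvalues, and as many zero eigenvalues, as $\Lc-\lambda\Ib$.
\end{IEEEproof}

The reduction is simpler under Assumption~\ref{one.assum}. Let $\mathbf p_{k,j}$ be orthonormal eigenvectors of $\Lc_k$. The diagonal entry of $\Hb(\lambda)$ at $v\in\V_k$ is
\begin{equation}\label{h.eq}
h_k(v;\lambda)=\sum_{j=2}^{N_k}\frac{\mathbf p_{k,j}(v)^2}{\lambda_j(\Lc_k)-\lambda}.
\end{equation}
Let $\Sb(\lambda)=\mathrm{diag}(N_kh_k(s_k;\lambda))$, and let $\Pb$ be the orthogonal projection onto the range of $\Mb$. For $\Sb\succeq0$, let $\tau_i(\Sb)$ be the $(i-1)$th largest eigenvalue of
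\[
\epsilon^{-1}\Mb^\dagger+\Pb\Sb\Pb .
\]

\begin{lemma}\label{tau.lem}
Under Assumption~\ref{one.assum}, $\phi_i(\Hb(\lambda))=1/\tau_i(\Sb(\lambda))$ for $0\le\lambda<\mu$ and $2\le i\le D$. Hence, for $0<\lambda<\mu$, the number $\Lambda_i-\lambda$ has the same sign as $1-\lambda\tau_i(\Sb(\lambda))$.
\end{lemma}
\begin{IEEEproof}
The $k$th column of $\Fb=\Cb\Ub$ is $\Cb\ev_{s_k}/\sqrt{N_k}$. Thus $\Cb\Hb(\lambda)\Cb=\Fb\Sb(\lambda)\Fb^T$. Also $\Fb^T\Fb=\epsilon\Mb$ and $\Fb=\Fb\Pb$. It follows that
\[
\Phi(\Hb(\lambda))=(\Ib+\epsilon\Mb\Pb\Sb(\lambda)\Pb)^{-1}\epsilon\Mb .
\]
This matrix vanishes on the kernel of $\Mb$. On the range of $\Mb$, its inverse is $\epsilon^{-1}\Mb^\dagger+\Pb\Sb(\lambda)\Pb$. The last claim follows from Lemma~\ref{schur.lem}.
\end{IEEEproof}

For two subgraphs joined by one edge of unit weight, the nonzero eigenvalue of $\Mb$ is $N/(N_1N_2)$, with eigenvector $[\sqrt{N_2},-\sqrt{N_1}]^T/\sqrt N$. In that case,
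\begin{equation}\label{two.eq}
\tau_2(\Sb(\lambda))=\frac{N_1N_2}{N}\Big(\frac1\epsilon+h_1(s_1;\lambda)+h_2(s_2;\lambda)\Big).
\end{equation}

\section{Analysis}\label{analysis.sec}

\subsection{The Spectral Gap at Any Coupling Strength}
We approximate $\Hb(\lambda)$ by a polynomial in $\Kb$. Since $\Hb(\lambda)$ is unbounded as $\lambda\uparrow\mu$, we do not ask for a small error at the same $\lambda$. We instead place the polynomial between two resolvents whose arguments are close.

Fix $m\ge1$, and set
\[
\delta=\tan^2\frac{\pi}{2m+2},\qquad \kappa=1+\delta=\sec^2\frac{\pi}{2m+2}.
\]
With $T_{m+1}$ the Chebyshev polynomial of the first kind, define, for $z>1$,
\begin{align*}
\omega(t)&=\frac\delta2\cdot\frac{1-T_{m+1}(2t/\kappa-1)}{\kappa-t},\\
q_z(t)&=\frac{1-\omega(t)/\omega(z)}{z-t}.
\end{align*}
Both singularities are removable. Thus $\omega$ and $q_z$ are polynomials in $t$, of degrees $m$ and $m-1$.

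\begin{lemma}\label{poly.lem}
For $z>1$ and $0\le t\le1$,
\begin{gather}
\frac1{z+\delta-t}\le q_z(t)\le\frac1{z-t},\label{sandwich.eq}\\
\frac1{z-t}-q_z(t)\le\frac{z^{-m}}{z-1}.\label{tail.eq}
\end{gather}
Moreover, $q_z(t)$ is nonincreasing in $z$.
\end{lemma}
\begin{IEEEproof}
At $2/\kappa-1=\cos(\pi/(m+1))$, we have $T_{m+1}=-1$ and $T_{m+1}'=0$. Hence $\omega(1)=1$ and $\omega'(1)=1/\delta$. Since $|T_{m+1}|\le1$ on $[-1,1]$,
\begin{equation}\label{omega.eq}
0\le\omega(t)\le\frac{\delta}{\delta+1-t}\le1 .
\end{equation}
The zeros of $\omega$, with multiplicity, are $t_j=\kappa\cos^2(j\pi/(m+1))$, $j=1,\dots,m$. They lie in $[0,1)$, and
\[
\omega(z)=\prod_{j=1}^m\frac{z-t_j}{1-t_j}.
\]
So $\omega(z)\ge z^m$, and both $\omega$ and $1/\omega$ are convex on $[1,\infty)$. Together with (\ref{omega.eq}), this gives (\ref{tail.eq}) and the upper bound in (\ref{sandwich.eq}).

Put $u=1-t$ and $v=z-1$. Convexity gives $\omega(z)\ge1+v/\delta$, so
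\[
\frac{\omega(t)}{\omega(z)}\le\frac{\delta^2}{(\delta+u)(\delta+v)}\le\frac{\delta}{\delta+u+v}.
\]
As $u+v=z-t$, this is the lower bound in (\ref{sandwich.eq}).

Finally, let $g=1/\omega$ and $\ell(z)=g(z)+(t-z)g'(z)$. Then
\[
\partial_zq_z(t)=\frac{\omega(t)\ell(z)-1}{(z-t)^2}.
\]
We have $\ell'(z)=(t-z)g''(z)\le0$, so $\ell(z)\le\ell(1)=1+u/\delta$. By (\ref{omega.eq}), $\omega(t)\ell(z)\le1$.
\end{IEEEproof}

\begin{definition}\label{est.def}
For $0<\lambda<\mu$ and $z=\mu/\lambda$, let $\Hb_m(\lambda)=z\Kb\,q_z(\mu\Kb)$. The \emph{estimate of order $m$} of $\Lambda_i$ is
\[
\est_{i,m}=\sup\{\lambda\in(0,\mu):\phi_i(\Hb_m(\lambda))\ge\lambda\}.
\]
\end{definition}

The matrix $\Hb_m(\lambda)$ is positive semidefinite by (\ref{sandwich.eq}). It is a linear combination of $\Kb,\dots,\Kb^m$, so the estimate depends only on the data of order $m$. By Lemma~\ref{poly.lem}, $\lambda\Hb_m(\lambda)$ is nondecreasing in $\lambda$. By (\ref{compare.eq}), $\phi_i(\Hb_m(\lambda))/\lambda$ is then nonincreasing. The estimate can therefore be computed by bisection, using only matrices indexed by the connecting nodes or the subgraphs.

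\begin{theorem}\label{main.thm}
Consider an NoN with arbitrary connecting edges. For all $\epsilon>0$, $m\ge1$, and $2\le i\le D$,
\begin{equation}\label{add.eq}
\frac1{\est_{i,m}}\le\frac1{\Lambda_i}\le\frac1{\est_{i,m}}+\frac1\mu\tan^2\frac{\pi}{2m+2},
\end{equation}
and consequently
\begin{equation}\label{mult.eq}
\est_{i,m}\cos^2\frac{\pi}{2m+2}\le\Lambda_i\le\est_{i,m}.
\end{equation}
Let $\theta=\est_{i,m}/\mu$ and $\gamma=\|\Lcon^{1/2}\Kb\Lcon^{1/2}\|_2$. Then $\theta\le\epsilon\lambda_i(\Mb)/\mu$. If $\theta<1$, then $\Lambda_i=\lambda_i(\Lc)$ and
\begin{equation}\label{small.eq}
1\le\frac{\est_{i,m}}{\lambda_i(\Lc)}\le1+\frac{\epsilon\gamma\,\theta^m}{1-\theta}.
\end{equation}
In particular, $\lambda_i(\Lc)=\est_{i,m}+O(\epsilon^{m+2})$ as $\epsilon\to0$.
\end{theorem}
\begin{IEEEproof}
Let $J$ be the set in Definition~\ref{est.def}. With $z=\mu/\lambda$,
\[
\lambda\Hb(\lambda)=\mu\Kb(z\Ib-\mu\Kb)^{-1},\quad
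\lambda\Hb_m(\lambda)=\mu\Kb\,q_z(\mu\Kb).
\]
The spectrum of $\mu\Kb$ lies in $[0,1]$, so Lemma~\ref{poly.lem} yields Loewner inequalities between these matrices.

First, $\Hb_m(\lambda)\preceq\Hb(\lambda)$. For $0<\lambda<\Lambda_i$, Lemma~\ref{schur.lem} gives
\[
\phi_i(\Hb_m(\lambda))\ge\phi_i(\Hb(\lambda))>\lambda .
\]
Thus $(0,\Lambda_i)\subseteq J$, and $\Lambda_i\le\est_{i,m}$.

Next, let $\lambda\in J$ and $\lambda'=\mu/(z+\delta)<\lambda$. The lower bound in (\ref{sandwich.eq}) gives $\lambda'\Hb(\lambda')\preceq\lambda\Hb_m(\lambda)$. By (\ref{compare.eq}) with $r=\lambda/\lambda'$,
\[
\phi_i(\Hb(\lambda'))\ge\frac{\lambda'}{\lambda}\,\phi_i(\Hb_m(\lambda))\ge\lambda'.
\]
Lemma~\ref{schur.lem} gives $\Lambda_i\ge\lambda'$, that is, $1/\Lambda_i\le1/\lambda+\delta/\mu$. Letting $\lambda$ tend to $\sup J$ proves (\ref{add.eq}). Since $\est_{i,m}\le\mu$, (\ref{mult.eq}) follows.

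Every $\lambda\in J$ satisfies $\lambda\le\phi_i(0)=\epsilon\lambda_i(\Mb)$, which bounds $\theta$. Suppose $\theta<1$. Then $\Lambda_i<\mu$, so $\Lambda_i=\lambda_i(\Lc)$. For $\lambda\in J$ we have $1/z\le\theta$, and (\ref{tail.eq}) gives
\[
\Hb(\lambda)-\Hb_m(\lambda)\preceq\frac{\theta^m}{1-\theta}\Kb .
\]
With $r=1+\epsilon\gamma\theta^m/(1-\theta)$, it follows that
\[
\Ib+\Cb\Hb(\lambda)\Cb\preceq r(\Ib+\Cb\Hb_m(\lambda)\Cb).
\]
Hence $\phi_i(\Hb(\lambda/r))\ge\phi_i(\Hb(\lambda))\ge\lambda/r$, and Lemma~\ref{schur.lem} gives $\lambda_i(\Lc)\ge\lambda/r$. This proves (\ref{small.eq}). The last claim holds because $\theta$ and $\lambda_i(\Lc)$ are $O(\epsilon)$.
\end{IEEEproof}

The factors in (\ref{mult.eq}) for $m=1,2,3$ are $1/2$, $3/4$, and about $0.854$, and the loss decays as $\pi^2/(4m^2)$. They do not depend on the number, sizes, or topologies of the subgraphs, or on $\epsilon$. No separation between the eigenvalues of $\Mb$ is required.

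\subsection{The Estimate of Order One}
For $m=1$ we have $\omega(t)=t$ and $\Hb_1(\lambda)=\Kb$, so $\est_{i,1}=\min\{\phi_i(\Kb),\mu\}$. This case already contains the main theorem of~\cite{Yi}.

\begin{corollary}\label{second.cor}
Let $\nu=\lambda_2(\Mb)$ and $\mathbf Q=\Ub^T\Lcon\Kb\Lcon\Ub$. For arbitrary connecting edges, as $\epsilon\to0$,
\[
\alpha(\Lc)=\epsilon\nu-\epsilon^2\max_{\uv}\uv^T\mathbf Q\uv+O(\epsilon^3),
\]
where $\uv$ ranges over the unit eigenvectors of $\Mb$ for $\nu$. Under Assumption~\ref{one.assum}, $\uv^T\mathbf Q\uv=\nu^2\uv^T\Sb(0)\uv$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{main.thm} gives $\alpha(\Lc)=\phi_2(\Kb)+O(\epsilon^3)$. Expanding the inverse gives $\Phi(\Kb)=\epsilon(\Mb-\epsilon\mathbf Q)+O(\epsilon^3)$. The eigenvalues of $\Mb-\epsilon\mathbf Q$ near $\nu$ are $\nu-\epsilon\xi+O(\epsilon^2)$, where $\xi$ runs over the eigenvalues of $\mathbf Q$ compressed to the eigenspace of $\nu$~\cite[Ch.~II]{Kato}. The smallest of these eigenvalues corresponds to the largest $\xi$. Under Assumption~\ref{one.assum}, the identity $\Cb\Kb\Cb=\Fb\Sb(0)\Fb^T$ from the proof of Lemma~\ref{tau.lem} gives $\mathbf Q=\Mb\Sb(0)\Mb$.
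\end{IEEEproof}

Under Assumption~\ref{one.assum} and for simple $\nu$, this is~\cite[Thm.~IV.3]{Yi}. When $\nu$ is repeated, the corollary specifies which eigenvector must be used in that formula.

\begin{corollary}\label{one.cor}
Under Assumption~\ref{one.assum}, write $\alpha=\alpha(\Lc)$. For every $\epsilon>0$,
\[
\tau_2(\Sb(0))\le\frac1\alpha\le\tau_2(\Sb(0))+\frac1\mu .
\]
If $\alpha<\mu$, then also $1/\alpha\le\tau_2\big(\Sb(0)/(1-\alpha/\mu)\big)$.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from $\alpha\le\est_{2,1}\le\phi_2(\Kb)$ and Lemma~\ref{tau.lem}. The upper bound is trivial if $\alpha=\mu$. Otherwise, (\ref{h.eq}) gives $\Sb(\alpha)\preceq\Sb(0)/(1-\alpha/\mu)$, so
\[
\frac1\alpha=\tau_2(\Sb(\alpha))\le\tau_2\Big(\frac{\Sb(0)}{1-\alpha/\mu}\Big)\le\frac{\tau_2(\Sb(0))}{1-\alpha/\mu}.
\]
Multiplying by $1-\alpha/\mu$ completes the proof.
\end{IEEEproof}

For identical subgraphs with identical connecting nodes, $\Sb(0)$ is a multiple of $\Ib$. The first and last inequalities of the corollary then reduce to~\cite[Eq.~(A2)]{GGV}.

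\subsection{Optimality of the Factor}
We next show that the factor in (\ref{mult.eq}) is a limit of the data themselves.

\begin{theorem}\label{sharp.thm}
Let $m\ge1$ and $c>\cos^2(\pi/(2m+2))$. There are two NoNs, each consisting of two subgraphs joined by one edge, that have identical data of order $m$ and whose Laplacians satisfy $\alpha(\Lc)<c\,\alpha(\Lc')$. Hence no function $E$ of these data satisfies $cE\le\alpha\le E$ for all NoNs obeying Assumption~\ref{one.assum}.
\end{theorem}
\begin{IEEEproof}
For $0<\psi<\pi$, the polynomial
\[
p_\psi(y)=T_{m+1}(2y-1)-\cos\psi
\]
has $m+1$ distinct roots $y_0>\dots>y_m$ in $(0,1)$, with $y_0=y_0(\psi)=\cos^2(\psi/(2m+2))$. Its largest critical point is $1/\kappa$, so $y_1<1/\kappa<y_0$. Only its constant coefficient depends on $\psi$. By Newton's identities, the sums $\sum_jy_j^r$, $1\le r\le m$, do not depend on $\psi$.

Choose $\psi$ near $0$ and $\psi'$ near $\pi$ so that $y_0(\psi')/y_0(\psi)<c$. Fix $\eta$ with $1/\kappa<\eta<y_0(\psi')$. For each of the two angles, we build a subgraph from a hub $s$ and groups $Q_0,\dots,Q_m$ of $n\ge2$ nodes each. Every node of $Q_j$ is joined to $s$ with weight $1/y_j$. Every two nodes of $Q_0$ are joined with weight $(1/\eta-1/y_0)/n>0$. Let $\Lc_1$ be the Laplacian and $N_1=1+n(m+1)$. We give the calculations for $\psi$; those for $\psi'$ are the same.

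Solving $(\Lc_1-\lambda\Ib)\xv=\ev_s$ gives the value $\xv(s)/(1-\lambda y_j)$ on $Q_j$, and $\xv(s)=-1/(\lambda f(\lambda))$, where
\[
f(\lambda)=1+n\sum_{j=0}^m\frac1{1-\lambda y_j}.
\]
Also $\xv(s)=h_1(s;\lambda)-1/(N_1\lambda)$. Therefore
\begin{equation}\label{f.eq}
\lambda h_1(s;\lambda)=\frac1{N_1}-\frac1{f(\lambda)}.
\end{equation}
The left side has the power series $\sum_{r\ge1}\lambda^r(\Lc_1^\dagger)^r(s,s)$. The coefficients of $f$ up to degree $m$ do not depend on the angle. So the two subgraphs have the same first $m$ moments.

We claim that both have gap $1/\eta$ when $n$ is large. Zero-sum vectors supported on $Q_j$ are eigenvectors, with eigenvalue $1/\eta$ for $j=0$ and $1/y_j>1/\eta$ for $j\ge1$. The remaining eigenvectors can be taken constant on each group. Such an eigenvector cannot vanish at $s$. Otherwise, as the $y_j$ are distinct, it would be supported on a single group and would violate the equation at $s$. Its eigenvalue is therefore $0$ or a zero of $f$.

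Put $z=1/\lambda$, so that $f=1+nz\,p_\psi'(z)/p_\psi(z)$. This is positive for $z>y_0$ and has a pole at $y_0$. On $[\eta,y_0)$, the function $p_\psi'/p_\psi=\sum_j(z-y_j)^{-1}$ is decreasing, and it is negative at $\eta$. On this interval,
\[
f\le1+n\eta\,p_\psi'(\eta)/p_\psi(\eta)<0
\]
for large $n$. So $f$ has no zero in $(0,1/\eta]$, which proves the claim. Fix an $n$ that works for both angles.

For each angle, join the hubs of two copies of the subgraph by an edge of unit weight. For a common $\epsilon$, the two NoNs have the same data of order $m$. By (\ref{two.eq}) and (\ref{f.eq}),
\[
1-\lambda\tau_2(\Sb(\lambda))=N_1\Big(\frac1{f(\lambda)}-\frac{\lambda}{2\epsilon}\Big).
\]
The function $\lambda f(\lambda)$ increases from $0$ to $\infty$ on $(0,1/y_0)$, and $1/y_0<\mu$. By Lemma~\ref{tau.lem}, the gap is the solution of $\lambda f(\lambda)=2\epsilon$ in this interval. It tends to $1/y_0$ as $\epsilon\to\infty$. The ratio of the two gaps thus tends to $y_0(\psi')/y_0(\psi)<c$.
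\end{IEEEproof}

\section{Analysis of Connecting Node Selection}\label{select.sec}

Assumption~\ref{one.assum} is in force throughout this section. We fix the subgraphs, $\epsilon$, and the weighted connecting graph on $\{1,\dots,D\}$. We vary the \emph{selection} $\sv=(s_1,\dots,s_D)$, and we write $\Lambda_i(\sv)$, $\alpha(\sv)=\Lambda_2(\sv)$, and $\Sb_{\sv}(\lambda)$. The matrix $\Mb$ does not depend on $\sv$.

\begin{lemma}\label{select.lem}
Let $0<c\le1$ and $0<\lambda<\Lambda_i(\sv')$. If $c\,h_k(s_k;c\lambda)\le h_k(s_k';\lambda)$ for all $k$, then $\Lambda_i(\sv)>c\lambda$.
\end{lemma}
\begin{IEEEproof}
We have $c\Mb^\dagger\preceq\Mb^\dagger$ and $c\Sb_{\sv}(c\lambda)\preceq\Sb_{\sv'}(\lambda)$. Using Lemma~\ref{tau.lem} for $\sv'$, we obtain
\[
c\lambda\,\tau_i(\Sb_{\sv}(c\lambda))\le\lambda\,\tau_i(\Sb_{\sv'}(\lambda))<1 .
\]
The same lemma, applied to $\sv$, gives the result.
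\end{IEEEproof}

\subsection{Exact Optimization}

\begin{theorem}\label{exact.thm}
Under Assumption~\ref{one.assum}, there is a list of at most $1+\frac12\sum_kN_k^3$ selections, depending only on the subgraphs, that contains a maximizer of $\Lambda_i$ for every $2\le i\le D$, every connected connecting graph, and every $\epsilon>0$. If the weights and $\epsilon$ are rational, a selection that maximizes the spectral gap can be found in time polynomial in the input length.
\end{theorem}
\begin{IEEEproof}
For $v\in\V_k$, let $\chi_v(\lambda)$ be the determinant of $\Lc_k-\lambda\Ib$ with row and column $v$ deleted. By Cramer's rule,
\[
h_k(v;\lambda)=\frac1{N_k\lambda}+\frac{\chi_v(\lambda)}{\det(\Lc_k-\lambda\Ib)}.
\]
The last denominator is negative on $(0,\mu)$. On that interval, minimizing $h_k(v;\lambda)$ over $v$ is the same as maximizing $\chi_v(\lambda)$.

Let $Z$ be the set of positive roots of the nonzero polynomials $\chi_v-\chi_{v'}$, where $v$ and $v'$ lie in the same subgraph. Then $|Z|\le\frac12\sum_kN_k^3$. On each interval of $(0,\infty)\setminus Z$, the order of the $\chi_v$ within each subgraph is constant. For each interval, put in the list one selection that maximizes $\chi_v$ in every subgraph.

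Let $\sv'$ maximize $\Lambda_i$, with value $\Lambda^*\le\mu$. One of the intervals contains all $\lambda<\Lambda^*$ that are close enough to $\Lambda^*$. Let $\sv$ be its selection. Lemma~\ref{select.lem} with $c=1$ gives $\Lambda_i(\sv)>\lambda$ for all these $\lambda$. Hence $\Lambda_i(\sv)=\Lambda^*$.

For rational input, characteristic polynomials can be computed, and the real roots of rational polynomials can be isolated and compared, in polynomial time~\cite[Chs.~8 and 10]{BPR}. We can thus find a rational point of polynomial length in each interval, form the list, and compare the gaps of its members exactly.
\end{IEEEproof}

The proof shows that the relevant score of a node is $h_k(v;\lambda)$, with $\lambda$ just below the optimal rate. The subgraphs interact only through this one number.

\subsection{Local Selection Rules}
A \emph{local rule} is a deterministic map that assigns to each connected weighted graph one of its nodes. It is applied to each subgraph, without knowledge of $\epsilon$ or of the rest of the NoN. Its \emph{ratio} is the infimum of $\alpha(\sv)/\max_{\sv'}\alpha(\sv')$ over all instances, where $\sv$ is the selection that it produces.

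\begin{definition}
For $0\le b<1$, the rule $R_b$ selects in $\G_k$ a node that minimizes $h_k(v;b\mu_k)$, with ties broken in any way.
\end{definition}

The reciprocal of the information centrality of $v$ is $\Lc_k^\dagger(v,v)+\mathrm{tr}(\Lc_k^\dagger)/N_k$. Thus $R_0$ is the rule proposed in~\cite{Yi}.

\begin{theorem}\label{local.thm}
Under Assumption~\ref{one.assum}, the ratio of $R_b$ is exactly
\[
c(b)=\min\Big\{1-b,\ \frac1{2-b}\Big\}.
\]
Its selection satisfies $\Lambda_i(\sv)\ge c(b)\max_{\sv'}\Lambda_i(\sv')$ for all $2\le i\le D$ simultaneously. In particular, information centrality has ratio $1/2$, and $b=(3-\sqrt5)/2$ gives ratio $(\sqrt5-1)/2$. No local rule has a ratio larger than $(\sqrt5-1)/2$.
\end{theorem}
\begin{IEEEproof}
We first prove the guarantee. Let $c=c(b)$, let $\sv'$ be any selection, and let $0<\lambda<\Lambda_i(\sv')$. Fix $k$, and set $l=\lambda/\mu_k<1$ and $\rho=\min\{1,(1-b)/(1-l)\}$. We claim that
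\begin{equation}\label{mobius.eq}
\frac{c(x-b)}{x-cl}\le\rho\le\frac{x-b}{x-l}\qquad\text{for }x\ge1 .
\end{equation}
Both fractions are monotone in $x$, so it suffices to check $x=1$ and $x\to\infty$. The right inequality then holds by the definition of $\rho$. On the left, the limit is $c\le1-b\le\rho$. The value at $x=1$ is $c(1-b)/(1-cl)$. It is at most $1$ because $c(1-b)\le1-c$. It is at most $(1-b)/(1-l)$ because $c(1-l)\le1-cl$. This proves (\ref{mobius.eq}).

Divide (\ref{mobius.eq}) by $x-b$, take $x=\lambda_j(\Lc_k)/\mu_k$, and sum as in (\ref{h.eq}). By the choice of $s_k$,
\begin{align*}
c\,h_k(s_k;c\lambda)&\le\rho\,h_k(s_k;b\mu_k)\\
&\le\rho\,h_k(s_k';b\mu_k)\le h_k(s_k';\lambda).
\end{align*}
Lemma~\ref{select.lem} gives $\Lambda_i(\sv)>c\lambda$. Letting $\lambda\uparrow\Lambda_i(\sv')$ proves the guarantee.

For the converse statements, fix $d\ge1$ and let $n$ be large. Let $\G_1$ consist of a hub $o$ and $n$ groups of $n$ nodes, so that $N_1=n^2+1$. Join $o$ to every other node with weight $w=n/(dN_1)<1$. Join every two non-hub nodes with weight $(1-w)/n^2$, and add $(n^2-1)/n$ to this weight if they are in the same group. The nonzero eigenvalues of $\Lc_1$ are as follows.
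\begin{itemize}
\item The vector equal to $n^2$ at $o$ and $-1$ elsewhere has eigenvalue $n/d$.
\item Zero-sum vectors that vanish at $o$ and are constant on groups have eigenvalue $1$.
\item Zero-sum vectors supported on one group have eigenvalue $n^2$.
\end{itemize}
Thus $\mu_1=1$. For every non-hub node $v$,
\begin{align*}
h_1(o;\lambda)&=\frac{1-1/N_1}{n/d-\lambda},\\
h_1(v;\lambda)&=\frac{1/(n^2N_1)}{n/d-\lambda}+\frac{1/n-1/n^2}{1-\lambda}+\frac{1-1/n}{n^2-\lambda}.
\end{align*}
For fixed $\lambda\in[0,1)$ and $n\to\infty$, we get
\begin{equation}\label{limit.eq}
n\,h_1(o;\lambda)\to d,\qquad n\,h_1(v;\lambda)\to\frac1{1-\lambda}.
\end{equation}

Fix $0<a\le d$. Let $\G_2$ be complete on $N_2=\lceil n/a\rceil$ nodes, with weights $n^2/N_2$. Use one connecting edge of unit weight, and take $\epsilon=n^2$. Then $\mu=1$, $n(1/\epsilon+h_2)\to0$, and $N_1N_2/(Nn)\to1/a$. By (\ref{two.eq}), $\lambda\tau_2(\Sb(\lambda))$ tends to $\lambda d/a$ if $s_1=o$, and to $\lambda/(a(1-\lambda))$ if $s_1=v$. By Lemma~\ref{tau.lem} and $\alpha\le\mu$, the corresponding gaps satisfy
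\[
\alpha_o\to\frac ad,\qquad \alpha_v\to\frac a{1+a}.
\]

The graph $\G_1$ does not depend on $a$. If a local rule selects a non-hub node for infinitely many $n$, then taking $a=d$ shows that its ratio is at most $d/(1+d)$. If it selects the hub for infinitely many $n$, then its ratio is at most $(1+a)/d$ for every small $a$, and so at most $1/d$. One of these cases must occur. For $d=(1+\sqrt5)/2$, both bounds equal $(\sqrt5-1)/2$.

Finally, by (\ref{limit.eq}), $R_b$ selects a non-hub node for large $n$ if $d>1/(1-b)$. Letting $d\downarrow1/(1-b)$ bounds its ratio by $1/(2-b)$. If $b>0$ and $1\le d<1/(1-b)$, it selects the hub for large $n$. Letting $d\uparrow1/(1-b)$ bounds its ratio by $1-b$. For $b=0$ this last bound is trivial.
\end{IEEEproof}

Theorem~\ref{local.thm} concerns the worst case over all couplings. For fixed subgraphs and $\epsilon\to0$, information centrality is optimal to second order, while a shifted rule need not be. When the coupling is known, Theorem~\ref{exact.thm} avoids any loss.

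\section{Numerical Example}\label{num.sec}

We illustrate Theorem~\ref{main.thm} on an NoN that can be solved by hand. Each of two subgraphs is a single edge of unit weight, and they are joined by one connecting edge of unit weight. Then $\mu=2$ and $\alpha(\Lc)=1+\epsilon-\sqrt{1+\epsilon^2}$. The second-order formula of~\cite{Yi} gives $\epsilon-\epsilon^2/2$. Our estimate is $2/z$, where $z>1$ solves $z(1-q_z(1))=2/\epsilon$.

\begin{table}[h]
\centering
\caption{The spectral gap and its approximations.}\label{ex.tab}
\begin{tabular}{c|ccccc}
$\epsilon$&Exact&Second order&$m=1$&$m=2$&$m=3$\\\hline
$0.1$&$0.095$&$0.095$&$0.095$&$0.095$&$0.095$\\
$1$&$0.586$&$0.500$&$0.667$&$0.596$&$0.587$\\
$10$&$0.950$&$-40$&$1.667$&$1.042$&$0.968$
\end{tabular}
\end{table}

In Table~\ref{ex.tab}, all approximations agree for weak coupling. For strong coupling the second-order formula fails, while the estimates stay within the factors of (\ref{mult.eq}).

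\section{Conclusion}\label{conc.sec}

For an NoN with one connecting node per subgraph, we have shown that the data of order $m$ determine the diffusion rate within the factor $\cos^2(\pi/(2m+2))$ at every coupling strength, and that this factor is optimal. The estimates extend to arbitrary connecting edges for eigenvalues truncated at the smallest subgraph gap. With one connecting node per subgraph, we have also given an exact polynomial-time selection algorithm and found the worst-case ratios of information centrality and of the best local rule. Our extremal examples use weighted subgraphs. The best constants for unweighted subgraphs, the selection of several connecting nodes per subgraph, and comparable results for the mean square rate are left open.

\begin{thebibliography}{99}
\bibitem{Yi} Y. Yi, A. Das, S. Patterson, B. Bamieh, and Z. Zhang, ``Diffusion and consensus in a weakly coupled network of networks,'' arXiv:2002.06109, 2020.
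\bibitem{SZ} K. Stephenson and M. Zelen, ``Rethinking centrality: Methods and examples,'' \emph{Social Networks}, vol.~11, pp.~1--37, 1989.
\bibitem{Das} A. Das, Y. Yi, S. Patterson, B. Bamieh, and Z. Zhang, ``Convergence rate of consensus in a network of networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{GGV} L. Grimaldi, A. Gabrielli, and P. Villegas, ``The Fiedler dimension of networks of networks: From fractal to small-world architectures,'' arXiv:2610.11909, 2026.
\bibitem{AB} D. Aldous and M. Brown, ``Inequalities for rare events in time-reversible Markov chains I,'' in \emph{Stochastic Inequalities}, IMS Lecture Notes, vol.~22, 1992, pp.~1--16.
\bibitem{BHT} N. Berestycki, J. Hermon, and L. Teyssier, ``Stationary hitting times on vertex-transitive graphs,'' arXiv:2601.03864, 2026.
\bibitem{Koke} C. Koke, ``Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence,'' arXiv:2601.18057, 2026.
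\bibitem{DSS} G. Dusson, I. M. Sigal, and B. Stamm, ``The Feshbach--Schur map and perturbation theory,'' arXiv:2105.02058, 2021.
\bibitem{MacNeal} R. H. MacNeal, ``A hybrid method of component mode synthesis,'' \emph{Computers \& Structures}, vol.~1, pp.~581--601, 1971.
\bibitem{Rubin} S. Rubin, ``Improved component-mode representation for structural dynamic analysis,'' \emph{AIAA Journal}, vol.~13, pp.~995--1006, 1975.
\bibitem{GM} G. H. Golub and G. Meurant, \emph{Matrices, Moments and Quadrature with Applications}. Princeton Univ. Press, 2010.
\bibitem{KV} W. Kong and G. Valiant, ``Spectrum estimation from samples,'' \emph{Ann. Statist.}, vol.~45, pp.~2218--2247, 2017.
\bibitem{FL} K. Fitch and N. E. Leonard, ``Joint centrality distinguishes optimal leaders in noisy networks,'' arXiv:1407.1569, 2014.
\bibitem{MP} E. Mackin and S. Patterson, ``Optimizing the coherence of composite networks,'' arXiv:1702.07823, 2017.
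\bibitem{Pirani} M. Pirani, E. Moradi Shahrivar, B. Fidan, and S. Sundaram, ``Robustness of leader-follower networked dynamical systems,'' arXiv:1604.08651, 2016.
\bibitem{AG} M. Abdi and E. Ghorbani, ``Graphs with minimum algebraic connectivity II: Regular graphs of even degree,'' arXiv:2609.26700, 2026.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\end{thebibliography}

\end{document}
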